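# On Combining Arbitrary Classifiers For High Dimension, Low Sample Size Data With Short-Range Interactions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many classifiers achieve *perfect classification* when the dimension $p$ grows and the sample size stays fixed, each under its own conditions. Hold-out validation cannot choose among them with vanishing error. We show that two validation observations per class can nevertheless suffice. We assume that both classes have positive densities relative to a common product measure, with interactions that obey a local size bound and decay exponentially along a known ordering of the components. This covers Gaussian autoregressions, Markov chains with transition densities bounded above and below, and many heavy-tailed models.

Given $K$ arbitrary classifiers whose smallest error is $\varepsilon$, our tuning-free rule has error at most $CK\varepsilon^{c/\log p}$, plus a remainder that is $O(1/p)$ in these examples. We prove a lower bound of the same form. Under these assumptions, a single classifier is perfect whenever some member of a given countable list has an error decaying faster than every power of $p$, and no fixed power would suffice. For independent components with a known bound on the likelihood ratios, we remove the factor $\log p$.

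## 1 INTRODUCTION

Suppose that a test observation $\mathbf Z$ comes from one of two unknown distributions $\mathbf F_1,\mathbf F_2$ on $\mathbb R^p$, and that a few independent labelled observations from each are available. For a classifier $\delta$, write
$$\Delta(\delta)=\max_{j=1,2}\mathrm P[\delta(\mathbf Z)\ne j\mid \mathbf Z\sim\mathbf F_j],$$
where the probability includes the labelled sample. In the high dimension, low sample size (HDLSS) regime, $p\to\infty$ with the sample size fixed, and $\delta$ is *perfect* if $\Delta(\delta)\to0$. We ask whether several classifiers can be merged into one that is perfect whenever any of them is sufficiently accurate.

> Classical validation needs many held-out observations.
>
> We hold out two per class, and splice them into many.

### 1.1 Literature Review

The HDLSS literature has advanced one classifier at a time. Hall et al. (2005) explained the failure of standard Euclidean rules, and Chan and Hall (2009) corrected them for scale. Roy et al. (2022a), our starting point, introduced two tuning-free classifiers $\delta_1$ and $\delta_2$. Under weak dependence, both are perfect if an average distance $\bar\tau_p$ between the marginals stays away from zero. Roy et al. (2022b) treated groups of variables, and Ray Choudhury et al. (2023) used a data-adaptive distance.

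The user must still decide which rule to trust. Theorem 3.3 of Roy et al. (2022a) addresses this for the pair $\delta_1,\delta_2$. Its proof gives $\Delta(\delta_2)\le\Delta(\delta_1)+o(1)$, which does not order two vanishing errors. The same paper leaves adaptation to sparsity open.

General selection methods do not settle the matter. Oracle inequalities for hold-out have remainders that vanish only as the validation sample grows (Maillard et al., 2021). Without distributional assumptions, black-box algorithms cannot be reliably evaluated or compared from few observations (Luo and Barber, 2024). Recombining components improves estimation under product measures (Holzman et al., 2026), but accuracy there again comes from the sample size. Bleakley and Ramdas (2026) beat chance with one observation per class, without aiming at vanishing error. We know of no earlier result that combines arbitrary classifiers with vanishing error at a fixed sample size.

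### 1.2 Motivation

**Example 1** Let $\phi$ be perfect, and let the first component be uniform on $[0,1]$ in both classes. Hold out $m$ observations per class. Let $\phi'$ reverse $\phi$ when $z_1<1/(2m+1)$. With probability at least $1/\{e(2m+1)\}-o(1)$, both rules are right on every validation point and disagree at $\mathbf Z$. A method that sees only these outputs cannot tell which rule is which, so it is not perfect for both orderings of the pair.

One might create more validation points by drawing each component at random from the held-out observations. Under dependence, this fails.

**Example 2** Let $\mathbf F_1$ and $\mathbf F_2$ be stationary standard Gaussian autoregressions with lag-one correlations $0.7$ and $0.3$. Thresholding the sample autocorrelation at $0.5$ is perfect. A componentwise random mixture of two observations from $\mathbf F_1$ has lag-one correlation $0.35$, so this perfect rule sends it to the wrong class.

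We therefore cut the observations at only a few places. Our main technical finding is that a few cuts are enough to expose a wrong prediction, whatever classifier made it.

### 1.3 Our Contribution

- Under the short-range assumptions A1 and A2 below, we prove an oracle inequality for a tuning-free combination of arbitrary classifiers. It uses two validation observations per class (Theorem 3.3).
- Under the same assumptions, its dependence on the best error, the dimension and the number of candidates has the optimal form (Theorem 3.4).
- For independent components with a known likelihood ratio bound, we prove a dimension-free inequality (Theorem 3.5). We also give a version needing $O(p\log p)$ classifier evaluations at fixed accuracy (Theorem 3.6).

Section 2 defines the classifiers, Section 3 states the results, and Section 4 discusses their limits. Proofs are in Supplementary A.

## 2 METHODOLOGY

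Set aside $\mathbf X,\mathbf X'\sim\mathbf F_1$ and $\mathbf Y,\mathbf Y'\sim\mathbf F_2$. The *candidates* $\phi_1,\phi_2,\ldots:\mathbb R^p\to\{1,2\}$ are arbitrary measurable classifiers fitted to the remaining observations, if there are any. Their random seeds are drawn once and kept fixed. Put $\varepsilon_i=\Delta(\phi_i)$. We use the candidates only by evaluating them. Throughout, $p\ge3$.

### 2.1 A Measure of Confidence

Label the rows $\mathbf X,\mathbf X',\mathbf Z$ by $1,2,3$. A pattern $r\in\{1,2,3\}^p$ defines a *mosaic*, whose $k$-th component is copied from row $r_k$. Such vectors are familiar from the haplotype model of Li and Stephens (2003). An index $k$ with $r_k\ne r_{k+1}$ is a *switch*. Define
$$\mathrm{cost}(r)=\#\{k:r_k\ne r_{k+1}\}\log p+\#\{k:r_k=3\}.\tag{2.1}$$

If $\phi_i(\mathbf Z)=2$, let $D_i$ be the least cost of a mosaic that $\phi_i$ assigns to class 2. If $\phi_i(\mathbf Z)=1$, define $D_i$ in the same way using $\mathbf Y,\mathbf Y',\mathbf Z$ and class 1. Thus $D_i$ is the cost of imitating the prediction with material from the opposite class. Since $\mathbf Z$ is itself a mosaic, $D_i\le p$.

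When the prediction is wrong, the three rows are identically distributed. As in conformal prediction (Vovk et al., 2005), this symmetry is our source of control. The following dimension-free inequality turns it into an exponential bound.

**Lemma 2.1** *There is an absolute constant $c_0>0$ with the following property. Let $(X_k,X_k',Z_k)$, $1\le k\le m$, be independent uniformly random orderings of $\{1,2,3\}$. For every $A\subseteq\{1,2,3\}^m$ and every integer $L\ge0$,*
$$\mathrm P\big[\mathbf Z\in A,\text{ but no mosaic with at most }2L\text{ switches and at most }L\text{ components from }\mathbf Z\text{ lies in }A\big]\le e^{-c_0L}.$$

This resembles the control by several points of Talagrand (1995), where a random point is covered by points of $A$. Here a point of $A$ is covered by two random points, in few pieces.

#### 2.1.1 A Classifier Based on $D_i$

We follow the prediction that is hardest to imitate:
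$$\delta_D(\mathbf Z)=\phi_{\hat\imath}(\mathbf Z),\qquad \hat\imath=\arg\max_i D_i/\lambda_i.\tag{2.2}$$
Take $\lambda_i=1$ for a finite list and $\lambda_i=\log(ei)$ for an infinite list. The maximum exists because $D_i\le p$. Ties go to the smallest index.

### 2.2 Limitations of Using $D_i$

Searching over switch positions may find a rare mistake of a good candidate. This costs a factor $\log p$ in the exponent. For independent components, we can avoid the loss by averaging over switches.

#### 2.2.1 A Classifier Based on Averaging

Fix $M\ge1$ and put $\theta=1/(2\sqrt M)$. For $E\subseteq\mathbb R^p$, set $v_p=\mathbf 1_E$. For prefixes $x$ of length $k-1$, define
$$v_{k-1}(x)=\max\Big\{\tfrac12v_k(x,X_k)+\tfrac12v_k(x,X'_k),\ \theta\,v_k(x,Z_k)\Big\},\qquad V(E)=v_0.\tag{2.3}$$
This is the best expected reward of a walk that, at each component, either tosses a coin between $X_k$ and $X_k'$, or takes $Z_k$ at discount $\theta$.

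If $\phi_i(\mathbf Z)=2$, put $V_i=V(\{\phi_i=2\})$. Otherwise use $\mathbf Y,\mathbf Y'$ and $\{\phi_i=1\}$. For a finite list, $\delta_V$ follows a candidate with the smallest $V_i$.

## 3 ASYMPTOTIC PROPERTIES

### 3.1 Behavior Under Short-Range Dependence

Below, $I$ ranges over intervals of $\{1,\ldots,p\}$. We assume that there are $\sigma$-finite measures $\mu_k$, measurable functions $e_k:\mathbb R\to[0,\infty)$ and constants $\rho\in(0,1)$, $M\ge1$, $\zeta\ge0$ such that the following hold for $j=1,2$.

**A1.** $\mathbf F_j$ has a density relative to $\mu=\bigotimes_k\mu_k$ proportional to $\exp\{\sum_IU_{j,I}(x_I)\}$, where
$$|U_{j,I}(x_I)|\le\rho^{|I|}\sum_{k\in I}e_k(x_k).$$

**A2.** With $\mathbf F_j$-probability at least $1-\zeta$,
$$\sum_{k\in I}e_k(x_k)\le M(|I|+\log p)\quad\text{for all }I.$$

The classifier $\delta_D$ uses none of these quantities. Stationarity is not assumed, and the two classes may have identical marginals. The assumptions are preserved by componentwise measurable bijections common to both classes, so they impose no moments on the observations.

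**Proposition 3.1** *In each of the following cases, A1 and A2 hold with $\zeta=1/p$ and with $\rho,M$ depending only on the constants named.*

*(a) The components are independent, the marginals $F_{1,k}$ and $F_{2,k}$ are equivalent, and $\mathrm E\exp\{a|\log(dF_{2,k}/dF_{1,k})|\}\le B$ for all $k$ in both classes, with $a>0$.*

*(b) Both classes are possibly inhomogeneous Markov chains of order $d$, with initial and transition densities in $[1/B,B]$ relative to common measures $\mu_k$.*

*(c) $\mathbf F_j=N(\mathbf m_j,\Sigma_j)$, where $\|\mathbf m_j\|_\infty\le B$, $\|\Sigma_j\|_{\rm op}\le B$ and $|(\Sigma_j^{-1})_{kl}|\le B\rho^{|k-l|}$, with $\rho\in(0,1)$.*

#### 3.1.1 Properties of $\delta_D$

In this subsection, $c$ and $C$ are positive constants depending only on $\rho$ and $M$. The next lemma says that wrong predictions are cheap to imitate, while correct predictions of an accurate candidate are expensive.

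**Lemma 3.2** *Assume A1 and A2, and let $\mathbf Z\sim\mathbf F_j$.*

*(a) For any numbers $t_i\ge0$,*
$$\mathrm P[\phi_i(\mathbf Z)\ne j\text{ and }D_i>t_i\text{ for some }i]\le 3\zeta+\frac1p+2\sum_ie^{-ct_i/\log p}.$$

*(b) For every $i$ and every $t\ge\log p$,*
$$\mathrm P[\phi_i(\mathbf Z)=j,\ D_i\le t]\le3\zeta+3e^{Ct}\varepsilon_i.$$

Our main result follows.

**Theorem 3.3** *Assume A1 and A2.*

*(a) For $K$ candidates with $\varepsilon=\min_i\varepsilon_i$,*
$$\Delta(\delta_D)\le CK\varepsilon^{c/\log p}+6\zeta+1/p.$$

*(b) For a countably infinite list,*
$$\Delta(\delta_D)\le C\inf_i\varepsilon_i^{\,c/\{\log(ei)\log p\}}+6\zeta+1/p.$$

> Suppose A1 and A2 hold with fixed $\rho,M$ and with $\zeta\to0$. If some fixed member of the list has error $o(p^{-a})$ for every $a$, then $\delta_D$ is perfect.

Three consequences hold under these conditions.

First, the list may contain every classifier that is given by a finite program and uses at most $n$ observations per class. With $n+2$ observations per class, $\delta_D$ is perfect wherever any of them has superpolynomially small error.

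Second, the list may contain $\delta_1$, $\delta_2$ and any countable family of their screened or tuned variants. For example, in the setting of Proposition 3.1(a), the discriminant of $\delta_1$ is an average of independent terms in $[-3/2,3/2]$ and has mean $\pm\bar\tau_p$. Hoeffding's inequality gives $\Delta(\delta_1)\le e^{-2p\bar\tau_p^2/9}$. Hence $\delta_D$ is perfect if $p\bar\tau_p^2/\log p\to\infty$. Adding rules for sparse signals or joint structure does not forfeit this guarantee.

Third, if the best error is at most $e^{-ap}$, four validation observations suffice to combine $\exp\{cap/(2\log p)\}$ candidates.

#### 3.1.2 Sharpness

Let $N\ge3$ be the total number of observations, including $\mathbf Z$. The lower bounds apply to all classifiers, including those that know the candidates in full.

**Theorem 3.4** *(a) Let $K\ge2$, let $b$ be a positive odd integer, and suppose $p\ge\max\{16,\,2bN,\,Kb\lceil\log p\rceil\}$. Put $\varepsilon=p^{-b/4}$. There are $K$ fixed candidates and $K$ pairs $(\mathbf F_1,\mathbf F_2)$ satisfying A1 and A2 with $\rho=1/2$, $M=2$, $\zeta=0$, such that each pair has a candidate with error at most $\varepsilon$. Yet every classifier $\delta$ satisfies, for one of these pairs,*
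$$\Delta(\delta)\ge\tfrac1{80}\min\{1,\ K\varepsilon^{3N/\log p}\}.$$

*(b) For $p\ge4$, there are two candidates and two pairs of 1-dependent distributions such that each pair has a candidate with error zero. Yet every classifier has error at least $2^{-N-1}$ for one of the pairs.*

By (a), no polynomial rate for the best candidate suffices under A1 and A2, even for $K=2$ and any fixed sample size. By (b), a mixing condition alone cannot replace our assumptions.

### 3.2 Behavior for Independent Components

**A3.** The components are independent in both classes, and $F_{2,k}\le MF_{1,k}$ as measures for all $k$, where $M\ge1$ is known.

**Theorem 3.5** *Suppose that A3 holds, and also $F_{1,k}\le MF_{2,k}$ for all $k$. For $K$ candidates with smallest error $\varepsilon$,*
$$\Delta(\delta_V)\le4K\varepsilon^{1/\{75\log(4M)\}}.$$

For fixed $K$ and $M$, the classifier $\delta_V$ is therefore perfect whenever some candidate is, however slowly its error decays.

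### 3.3 Computational Complexity

For a finite list, $\delta_D$ can be computed by examining patterns in order of cost. The search stops after the first cost level at which all supporters of one label have been imitated. Under A1 and A2, Lemma 3.2(a) and the pattern count in the proof of part (b) show that this takes at most $Kp^{C\log(2K/\alpha)}$ evaluations, with probability at least $1-\alpha-3\zeta-1/p$.

Exact evaluation of (2.3) takes exponential time. A Monte Carlo version is nearly linear in $p$, and it needs the likelihood ratio bound in only one direction.

**Theorem 3.6** *There is an absolute constant $C$ with the following property. Given $M$, $K$ and $\alpha\in(0,1)$, put $Q=(2K/\alpha)^{C\log(4M)}$. There is a randomized classifier using at most $Qp\log p$ evaluations whose error is at most $\alpha$ whenever A3 holds and $\min_i\varepsilon_i\le1/Q$.*

All five simulated examples of Roy et al. (2022a) satisfy A3, after exchanging the class labels where necessary.

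## 4 CONCLUDING REMARKS

Under A1 and A2, a growing dimension can do the work of a growing validation sample. The results are theoretical: our constants are far too weak for numerical guarantees at moderate $p$, and we report no experiments.

Three questions remain open. The lower bound in Theorem 3.4(a) uses a few components with likelihood ratio of order $p$, so it does not decide whether $\log p$ is needed for Markov chains with uniformly bounded transitions. Our main theorem uses the ordering of the components, and does not cover an unknown dependence graph. Finally, we do not know whether one validation observation per class would suffice.

# Supplementary Material

## A MATHEMATICAL DETAILS AND PROOFS

The fitted candidates are independent of $\mathbf X,\mathbf X',\mathbf Y,\mathbf Y',\mathbf Z$. In the upper bounds, we condition on them and average at the end.

### Proof of Lemma 2.1

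We repeatedly keep the better of two continuations, in the spirit of Aldous and Vazirani (1994). For a prefix $x$, let $q(x)$ be the fraction of its completions that lie in $A$. Put $q_0=q(\emptyset)$, which we may assume positive, and $\eta=10^{-4}$. Stopping times refer to the filtration that reveals the orderings from left to right.

*One stage.* Suppose that at a stopping time $t$ we hold a prefix $x$ of length $t$, determined by the past, with $0<q(x)<1$. All expectations in this stage are conditional on that past. For $k\ge t$, the processes
$$a_k=\frac{q(x,X_{t+1},\ldots,X_k)}{q(x)},\qquad b_k=\frac{q(x,X'_{t+1},\ldots,X'_k)}{q(x)}$$
are martingales starting at 1.

Call $k$ *promising* if one of these two prefixes has a one-symbol extension $y$ with $q(y)\ge\min\{1,(1+\eta)q(x)\}$. Let $T$ be the first $k\ge t$ that is promising or satisfies $\min(a_k,b_k)<1-\eta$.

Suppose that $k<m$ and we have not stopped by time $k$. For either prefix, the three extension ratios are below $1+\eta$ and have mean at least $1-\eta$. Each therefore exceeds $1-5\eta$. Every extension then has $0<q<1$, which forces $k+1<m$. It follows that $T<m$ and
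$$a_T,b_T\in[1-5\eta,1+\eta].$$

If $T$ is promising, adopt such a $y$, restart at time $T+1$, and put $R=1+\eta$. Otherwise adopt the prefix with the larger $q$, restart at time $T$, and put $R=\max(a_T,b_T)$. In either case the new value of $q$ equals 1 or is at least $Rq(x)$.

*The gain.* At each step, the increments of $a$ and $b$ have the form $u(X_k)$ and $v(X_k')$, where $u,v$ are predictable functions on $\{1,2,3\}$ that sum to zero. Conditionally on the earlier orderings,
$$|\mathrm E\,u(X_k)v(X_k')|=\tfrac16\Big|\sum_lu(l)v(l)\Big|\le\tfrac14\{\mathrm Eu(X_k)^2+\mathrm Ev(X_k')^2\}.$$
Let $\beta$ be the probability that $T$ is not promising. Summing conditional variances up to $T$ gives
$$\mathrm E(a_T-b_T)^2\ge\tfrac12\mathrm E\{(a_T-1)^2+(b_T-1)^2\}\ge\beta\eta^2/2.$$
Since $|a_T-b_T|\le6\eta$ and $R\ge\max(a_T,b_T)$, we get
$$\mathrm ER-1\ge\tfrac12\mathrm E|a_T-b_T|\ge\beta\eta/24.$$
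Directly from the definition of $R$, also $\mathrm ER-1\ge\eta(1-6\beta)$. Adding 144 times the first bound to the second yields $\mathrm ER-1\ge\eta/145$. As $1/R=1-(R-1)+(R-1)^2/R$,
$$\mathrm E(1/R)\le1-\eta/145+26\eta^2\le1-\kappa,\qquad\kappa=4\cdot10^{-7}.$$

*Iteration.* Start from the empty prefix and stop when $q=1$. Let $q_L$ be the value after $L$ stages. Induction gives
$$\mathrm P[q_L<1]\le\mathrm E\big[q_L^{-1}\mathbf 1\{q_L<1\}\big]\le(1-\kappa)^L/q_0.$$
If $q_L=1$, complete the prefix along $\mathbf X$ to obtain a point of $A$. Each stage adds at most one run from $\mathbf X$ or $\mathbf X'$, and at most one further symbol. The mosaic thus has at most $2L$ switches and at most $L$ components from $\mathbf Z$.

Since $\mathrm P[\mathbf Z\in A]=q_0$, the probability in the lemma is at most $\min\{q_0,(1-\kappa)^L/q_0\}\le e^{-\kappa L/2}$. □

### Proof of Proposition 3.1

(a) Take $\mu_k=F_{1,k}$, $\rho=1/2$ and $U_{2,\{k\}}=\log(dF_{2,k}/dF_{1,k})$, with all other interactions zero. Put $e_k=2|U_{2,\{k\}}|$. By Markov's inequality, $\sum_{k\in I}e_k\le(2/a)(|I|\log B+3\log p)$ except with probability $p^{-3}$. There are at most $p^2$ intervals.

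(b) Assign the $k$-th log conditional density to the interval $[\max(1,k-d),k]$. Take $\rho=1/2$ and $e_k=2^{d+1}\log B$.

(c) Use Lebesgue measure, and assign the $(k,l)$ terms of the centred quadratic form to the interval $[k,l]$. Then A1 holds with $e_k(x)=(B/\rho)(x^2+B^2)$. Under $\mathbf F_j$,
$$\mathrm E\exp\Big\{\sum_{k\in I}(x_k-m_{j,k})^2/(4B)\Big\}\le2^{|I|/2},$$
and A2 follows as in (a). □

### Proof of Lemma 3.2

By symmetry, it suffices to consider predictions of class 2, which use the rows $\mathbf X,\mathbf X',\mathbf Z$. Put
$$\bar e_k=e_k(X_k)+e_k(X_k')+e_k(Z_k),\qquad B_I=\rho^{|I|}\sum_{k\in I}\bar e_k.$$
Let $G$ be the event that $\sum_{k\in I}\bar e_k\le3M(|I|+\log p)$ for all $I$. Then $\mathrm P(G)\ge1-3\zeta$. Both $G$ and the $B_I$ are unchanged by permuting entries within columns.

Fix an interval $J$. The intervals of length $n$ that meet $J$ lie within an interval of length at most $|J|+2n$, and they cover each index at most $n$ times. Hence, on $G$,
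$$\sum_{|I|=n,\ I\cap J\ne\emptyset}B_I\le3Mn\rho^n(|J|+2n+\log p)\le6Mn^2\rho^n(|J|+\log p).\tag{A.1}$$

**(a)** Here all three rows have law $\mathbf F_1$.

*Step 1: hidden segments.* We use the auxiliary bond construction of Edwards and Sokal (1988). Let $H_I$ be the sum of $U_{1,I}$ over the three rows, so that $|H_I|\le B_I$. Given the data, declare each interval with $|I|\ge2$ *closed* with probability $e^{-B_I-H_I}\in[e^{-2B_I},1]$, independently. Otherwise call it *open*. The joint density of the data and these states is proportional to
$$\prod_{|I|=1}e^{H_I}\prod_{I\text{ closed}}e^{-B_I}\prod_{I\text{ open}}(e^{H_I}-e^{-B_I}).\tag{A.2}$$

The cut between $k$ and $k+1$ is *free* if no open interval contains both indices. Free cuts divide the indices into *segments*. Every open interval lies within one segment. Given the states, (A.2) is therefore invariant under permuting the three rows separately within each segment.

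*Step 2: the segments are short.* Fix data in $G$ and a window of $\ell\ge\log p$ consecutive cuts. Let $J$ be the interval of $\ell+1$ indices spanning it, so that $|J|+\log p\le3\ell$.

Put $w_k=\sum_{I\supseteq\{k,k+1\}}B_I$. An interval of length $n$ crosses fewer than $n$ cuts. By (A.1), the sum of $w_k$ over the window is at most $C_1\ell$, where $C_1=18M\sum_nn^3\rho^n$. So at least $\ell/2$ cuts have $w_k\le2C_1$.

For an integer $d$ chosen below, select at least $\ell/(2d)$ of these cuts at mutual distances at least $d$. Call an interval *short* if its length is at most $d$, and *long* otherwise. Each selected cut is crossed by no short open interval with probability at least $\pi=e^{-4C_1}$. These events are independent, because no short interval crosses two selected cuts. By Chernoff's bound, at least $\pi\ell/(4d)$ of them occur, except with probability $e^{-\pi\ell/(16d)}$.

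Let $S$ be the total length of the long open intervals meeting $J$, and put $h=\frac12\log(1/\rho)$. An interval is open with probability at most $2B_I$, so (A.1) gives
$$\mathrm Ee^{hS}\le\exp\Big\{36M\ell\sum_{n>d}n^2\rho^{n/2}\Big\}.$$
The sum decays exponentially in $d$. We can therefore choose $d$, depending only on $\rho$ and $M$, so that the exponent is at most $h\pi\ell/(8d)$. Then
$$\mathrm P[S\ge\pi\ell/(4d)]\le e^{-h\pi\ell/(8d)}.$$

Long open intervals cross at most $S$ cuts of the window. The window thus contains a free cut, except with probability $2e^{-c_1\ell}$ for some $c_1(\rho,M)>0$. Take $\ell=\lceil C_2\log p\rceil$ with $C_2$ large, and sum over windows. All segments have length at most $\ell$, except with probability $3\zeta+1/p$.

*Step 3: applying Lemma 2.1.* Apply an independent uniform permutation of the rows in each segment. By Step 1, this preserves the joint law. Condition on the states and on the data before permutation, and suppose that all segments have length at most $\ell$.

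Each segment now has three fixed pieces. Let $A$ be the set of selections of pieces whose concatenation $\phi_i$ assigns to class 2. A mosaic supplied by Lemma 2.1 has cost at most $L(2\log p+\ell)$. Taking $L=\lfloor t_i/(2\log p+\ell)\rfloor$, the conditional probability of $\{\phi_i(\mathbf Z)=2,\ D_i>t_i\}$ is at most
$$e^{-c_0L}\le2e^{-ct_i/\log p}.$$
The segments do not depend on $i$, so a union bound proves (a).

**(b)** Now $\mathbf Z\sim\mathbf F_2$. Put $E=\{\phi_i=2\}$. Fix a pattern $r$ with $s$ switches and $z$ components from $\mathbf Z$, where $s\log p+z\le t$. Let $T_r$ exchange rows $1$ and $r_k$ in each column $k$. This map preserves $\mu^{\otimes3}$, and the first row of its image is the mosaic.

Let $f$ be the joint density of the three rows. The term of $\log f$ indexed by $I$ is unchanged by $T_r$ if $r$ is constantly 1, or constantly 2, on $I$. Any other term changes by at most $2B_I$. Its interval must meet one of the $s$ switch indices, or one of the at most $s+1$ runs with $r_k=3$. By (A.1), on $G$,
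$$|\log f-\log f\circ T_r|\le12M\sum_nn^2\rho^n\,\{s(1+\log p)+z+(s+1)\log p\}\le C_3t.$$
Changing variables gives $\mathrm P[G,\ \text{the mosaic lies in }E]\le e^{C_3t}\mathbf F_1(E)$.

There are at most $3(2p)^{t/\log p}\le3e^{2t}$ patterns of cost at most $t$. Sum over them, and use $\mathrm E\,\mathbf F_1(E)\le\varepsilon_i$. □

### Proof of Theorem 3.3

Fix $i$ and $t\ge\log p$. If $\delta_D$ errs, then one of the following occurs:

- $\phi_i$ errs;
- $\phi_i$ is right and $D_i\le t$;
- some wrong candidate $l$ has $D_l>t\lambda_l/\lambda_i$.

Let $c'$ and $C'$ be the constants of Lemma 3.2. Then
$$\Delta(\delta_D)\le4e^{C't}\varepsilon_i+6\zeta+\frac1p+2\sum_le^{-u\lambda_l},\qquad u=\frac{c't}{\lambda_i\log p}.$$

Under A1 the two laws are equivalent, so $\varepsilon_i>0$. Take $t=\log(1/\varepsilon_i)/(2C')$, which makes the first term $4\sqrt{\varepsilon_i}$. In (a), the sum equals $Ke^{-u}$. In (b), it equals $\sum_l(el)^{-u}$, which is at most $2e^{-u}$ when $u\ge2$. If $t<\log p$ or $u<2$, the claimed bound for this $i$ exceeds 1 once $C$ is large enough. □

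### Proof of Theorem 3.4

(a) Choose $K$ disjoint blocks of $b$ indices among the multiples of $\lceil\log p\rceil$. All components are independent bits. In pair $i$, a bit in block $i$ equals 1 with probability $1/p$ in class 1, and with probability $1-1/p$ in class 2. All other bits are fair.

Take counting measure, with $e_k=2\log p$ on block $i$ and $e_k=0$ elsewhere. Then A1 and A2 hold with the stated constants. Let $\phi_i$ be the majority vote on block $i$. For pair $i$, its error is at most $2^bp^{-b/2}\le\varepsilon$.

Put $x=2^{-bN}\le1/8$ and $K'=\min(K,1/x)$, and keep only the first $K'$ pairs and blocks. Call a block *$j$-clean* if, on that block, all class 1 observations are zero, all class 2 observations are one, and $\mathbf Z$ is constantly $j-1$. For $i\ne l$, let $\mathcal E_{il}$ be the event that block $i$ is 1-clean, block $l$ is 2-clean, and no other block is clean. These events are disjoint.

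Write $\mathrm P_{i,j}$ for the law of the data under pair $i$ with $\mathbf Z$ in class $j$. The measures $\mathrm P_{i,1}$ and $\mathrm P_{l,2}$ agree on $\mathcal E_{il}$, and
$$\mathrm P_{i,1}(\mathcal E_{il})=(1-1/p)^{bN}\,x\,(1-2x)^{K'-2}\ge x/20.$$
The average error over the $2K'$ laws is therefore at least
$$\frac1{2K'}\sum_{i\ne l}\mathrm P_{i,1}(\mathcal E_{il})\ge\frac{K'x}{80}=\frac{\min(1,Kx)}{80}.$$
Finally, $x=\varepsilon^{4N\log2/\log p}\ge\varepsilon^{3N/\log p}$.

(b) For $i=1,2$, let class $j$ in pair $i$ be uniform on $\{x\in\{0,1\}^p:x_{2i-1}\oplus x_{2i}=j-1\}$. Let $\phi_i$ read this parity. Consider the event that both candidates are right on all labelled observations, $\phi_1(\mathbf Z)=1$ and $\phi_2(\mathbf Z)=2$. The laws $\mathrm P_{1,1}$ and $\mathrm P_{2,2}$ agree on it and give it mass $2^{-N}$. The two corresponding errors thus sum to at least $2^{-N}$. □

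### Two Lemmas for Independent Components

**Lemma A.1** *If A3 holds and $\mathbf Z\sim\mathbf F_2$, then $\mathrm E\,V(E)^2\le\mathbf F_1(E)$.*

**Proof.** Let $v\ge0$ be bounded, with mean $m$ and variance $\sigma^2$ under $F_{1,k}$. Put $\bar v=\{v(X_k)+v(X_k')\}/2$. The inequality $(\theta^2y-\bar v)^2\ge0$ rearranges to $\theta^2y^2-\bar v^2\le\theta^2(y-\bar v)^2/(1-\theta^2)$. Since $M\theta^2/(1-\theta^2)\le1/3$,
$$\mathrm E\max\{\bar v,\theta v(Z_k)\}^2\le m^2+\frac{\sigma^2}2+\frac{M\theta^2}{1-\theta^2}\cdot\frac{3\sigma^2}2\le\int v^2\,dF_{1,k}.$$
In (2.3), the function $v_k(x,\cdot)$ is independent of column $k$. Hence $\mathrm Ev_{k-1}(x)^2\le\int\mathrm Ev_k(x,y)^2\,dF_{1,k}(y)$. Iterating proves the lemma. □

For the other direction, we use a greedy walk like those in the tampering arguments of Etesami et al. (2020). The induction follows the usual tensorization of reverse hypercontractivity (Mossel et al., 2013). The result is related to the "It Ain't Over Till It's Over" theorem (Mossel et al., 2010; Eldan et al., 2022), with discounted jumps taking the place of a low influence assumption.

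Fix $\tau\in(0,1]$ and put $g=\max(\mathbf 1_E,\tau)$. For a prefix $x$, let $q(x)$ be the mean of $g$ when each remaining component is drawn uniformly from its column of three entries. A walk is *admissible* if, at prefix $x$ and column $k$, it either jumps to $Z_k$ or tosses a fair coin between $X_k$ and $X_k'$, subject to two rules.

- With $u=q(x,Z_k)/\max\{q(x,X_k),q(x,X_k')\}$, it never jumps if $u<2$ and always jumps if $u>3$.
- Its jump probability depends only on $x$, on column $k$, and on the later columns taken without order.

Let $W$ be its expected reward $\theta^{\#\text{jumps}}g$, given the data. By the optimality of (2.3), $W\le V(E)+\tau$. Put $s=1/\{25\log(1/\theta)\}$.

**Lemma A.2** *If $\mathbf X,\mathbf X',\mathbf Z$ are independent with a common product law, then $\mathrm P[\mathbf Z\in E,\ W\le\gamma]\le\gamma^{s/2}$ for all $\gamma>0$.*

**Proof.** Permute each column uniformly and independently, and condition on the data before permutation. Let $W(x)$ be the expected reward from prefix $x$ onwards. We prove by backward induction that
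$$\mathrm E\,W(x)^{-s}\le1/q(x).\tag{A.3}$$
At full length, this holds because $g\le1$ and $s\le1$.

For the inductive step, condition also on the order of the next column. The functional $Y\mapsto(\mathrm EY^{-s})^{-1/s}$ is superadditive on positive variables, by the reverse Minkowski inequality. The conditional mean of $W(x)^{-s}$ is therefore at most the largest of the following bounds among the permitted moves:
$$\theta^{-s}/q(x,Z_k)\ \text{ for a jump},\qquad 1/\mathcal M_{1/s}\{q(x,X_k),q(x,X_k')\}\ \text{ for a toss}.$$
Here $\mathcal M_r$ is the power mean of order $r$. Note that $1/s\ge4$ and $2^s\le\theta^{-s}=e^{1/25}$.

Let $q_1\ge q_2\ge q_3>0$ be the three extension values. By homogeneity, scale their mean $q(x)$ to 1. We must show that the bounds average to at most 1 over the three positions of $Z_k$.

*Case 1: $q_1\le1.4q_3$.* No jump is permitted. Write the pair not containing $Z_k$ as $m\pm d$. Since $d^2\le m^2/36$, expanding fourth powers gives $\mathcal M_4\ge m+d^2/m$. Hence
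$$\frac1{\mathcal M_{1/s}}\le\frac1m-\frac{d^2}{m(m^2+d^2)}\le2-m+\frac{(m-1)^2}{q_3}-\frac{d^2}{q_1^3}.$$
If $\sigma^2$ is the variance of the three values, then $m$, $(m-1)^2$ and $d^2$ average to $1$, $\sigma^2/4$ and $3\sigma^2/4$. The average bound is at most 1, because $q_1^3\le1.4^3q_3^3\le3q_3$.

*Case 2: $q_1>1.4q_3$.* When $Z_k$ is in position 2 or 3, the walk tosses, and the bound is at most $2^s/q_1$. For position 1, put $u=q_1/q_2$. A jump requires $u\ge2$, so $q_1\ge3/2$ and the average is at most $\frac23e^{1/25}<1$. A toss requires $u\le3$, and the average is then at most
$$\frac{e^{1/25}}9(2+u)\Big(1+\frac1u+\min\Big\{\frac1u,\frac57\Big\}\Big)\le\frac{25}{27}e^{1/25}<1.$$
Here the function of $u$ is convex on $[1,1.4]$ and on $[1.4,3]$, so it suffices to check the endpoints.

This proves (A.3). The conditional probability in the lemma is at most $\min\{q(\emptyset),\gamma^s/q(\emptyset)\}\le\gamma^{s/2}$. □

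### Proof of Theorem 3.5

Let $\phi_i$ have error $\varepsilon$, which is positive since the laws are equivalent. Put $\tau=\varepsilon^{1/3}$. If $\delta_V$ errs, then $\phi_i$ errs, or $\phi_i$ is right and $V_i>\tau$, or some wrong candidate $l$ has $V_l\le\tau$. In the last case, an admissible walk for that candidate has $W\le2\tau$. Lemmas A.1 and A.2, with the classes exchanged where needed, give
$$\Delta(\delta_V)\le\varepsilon+\varepsilon/\tau^2+K(2\tau)^{s/2}\le4K\varepsilon^{s/6}.$$
Finally, $s/6=1/\{75\log(4M)\}$. □

### Proof of Theorem 3.6

Put $\tau=\frac16\{\alpha/(2K)\}^{2/s}$. For each candidate with $\phi_i(\mathbf Z)=2$, take $E=\{\phi_i=2\}$ and run the following walk. At each step, estimate the three extension values of $q$ from $O(\tau^{-1}\log(p/\tau))$ fresh random completions. Jump if the estimate of $u$ exceeds $2.5$.

Since $q\ge\tau$, Chernoff's bound makes all estimates along the walk accurate to within 5%, except with probability $\tau$. Accurate estimates produce only permitted moves. Overriding any forbidden move therefore defines an admissible walk, whose mean reward $W_i$ is within $\tau$ of that of the actual walk.

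Average the rewards of $O(\tau^{-2}\log(8K/\alpha))$ independent runs to obtain $\widehat W_i$. By Hoeffding's inequality, $|\widehat W_i-W_i|\le2\tau$ for all these $i$, except with probability $\alpha/4$. Output class 2 if some candidate has $\phi_i(\mathbf Z)=2$ and $\widehat W_i\le4\tau$. Otherwise output class 1.

If $\mathbf Z\sim\mathbf F_1$, Lemma A.2 bounds the error by $K(6\tau)^{s/2}+\alpha/4\le\alpha$.

If $\mathbf Z\sim\mathbf F_2$, consider the best candidate, with error $\varepsilon$. By Lemma A.1, it has $W_i\le2\tau$ except with probability $\varepsilon/\tau^2$. The error is thus at most $\varepsilon+\varepsilon/\tau^2+\alpha/4$, which is at most $\alpha$ when $\varepsilon\le\alpha\tau^2/4$.

Since $1/s=12.5\log(4M)$, this condition and the stated bound on evaluations both follow for a sufficiently large absolute constant $C$. □
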